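\documentclass[english,aps,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{physics}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hspace*{\fill}$\square$\par\medskip}

\begin{document}
\title{Quantum activation functions from a single cascade of rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum neural network has to realize non-linear activation functions with linear gates.
Maronese, Destri and Prati proved that a perceptron encoded in $n$ qubits can store the Taylor polynomial of order $d$ of any analytic activation function in an amplitude, using $d$ more qubits and no measurement.
They generate the powers of the inner product with one circuit and assemble the polynomial with another.
We prove the same result, with the same number of qubits and the same normalization, by one short induction.
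Each power is generated together with its coefficient, so that a layer of Hadamard gates completes the computation.
The angles are the spherical coordinates of the coefficient vector.
The proof needs no flag register, Chebyshev expansion or quantum signal processing.
We also give proofs of a few lines for the two intermediate theorems of the original construction.
\end{abstract}

\maketitle

\section{Introduction}

A quantum perceptron stores a weighted sum $z$ of its inputs in the qubits of a processor and passes it through an activation function $f$.
Several early proposals obtained particular functions $f$ with the help of measurements \cite{cao,tacchino}.
Maronese, Destri and Prati \cite{mdp} showed that unitary gates suffice for every analytic $f$, to any order $d$.
Suppose that $z$ is an amplitude of an $n$-qubit circuit $U$, and let $T_d$ be the Taylor polynomial of $f$.
Their main result is a circuit on $n+d$ qubits, with $d$ controlled calls to $U$, in which the all-zero state has amplitude
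\begin{equation}\label{eq:goal}
  2^{-d/2}\,T_d(z)/C_d
\end{equation}
for an explicit constant $C_d$.
It combines their Theorem 1, which produces the powers of $z$, their Theorem 2, which follows these powers through a second circuit of rotations and bit flips, and their Corollary 2.1, which solves for the angles of that circuit.

Polynomials of an amplitude can also be obtained from general methods, which fall into three families.
The first takes a linear combination of unitaries \cite{childswiebe,berry} whose terms encode the powers $z^k$.
In general $\mel{0}{U^k}{0}\neq z^k$, because a component that leaves $\ket{0}$ can come back.
A separate device for multiplication is therefore added to the register that holds the coefficients: either a fresh work register for each factor \cite{nibbi} or a counter \cite{lowwiebe,fang}.
Horner's rule, as implemented in Ref.~\cite{yuan}, likewise spends two qubits per degree, one for the product and one for the sum.
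The second family builds a quantum walk from $U$ and $U^\dagger$, shows that its powers encode Chebyshev polynomials, and takes a linear combination in that basis \cite{cks,subramanian}.
The third uses quantum signal processing \cite{gilyen,motlagh}, applied to amplitudes in Ref.~\cite{guo} and combined with a counter in Ref.~\cite{gutierrez}.
It can achieve a better normalization, but it rests on a theorem that completes a bounded polynomial to a unitary matrix and factors that matrix into rotations.

Here we obtain Eq.~\ref{eq:goal} by repeating one step: rotate a fresh qubit, and let it control $U$.
The rotation is conditioned so that it acts on only one term of the current state.
Hence the proof has only one term to follow, and it needs neither a device for multiplication nor a circuit for assembling the polynomial.

The ingredients have clear precedents.
The step is a modification of the gate $V_m$ of Ref.~\cite{mdp}, in which the Hadamard gate becomes a rotation and acquires one more control.
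A cascade of rotations, each controlled by the preceding qubit, is used by Berry \textit{et al.}\ \cite{berry} to load Taylor coefficients in unary, as it is in Ref.~\cite{nibbi}.
Branches that stop at different times and are then left alone appear in the variable-time algorithms of Ambainis \cite{ambainis}.
Our contribution is to place the calls to $U$ \emph{between} the rotations of the cascade, and to observe that this proves the whole result.

Section~\ref{sec:def} fixes the notation and describes the strategy.
Section~\ref{sec:poly} contains the circuit and its proof, and Section~\ref{sec:act} deduces Eq.~\ref{eq:goal}.
Section~\ref{sec:amp} treats the readout.
Section~\ref{sec:disc} reproves the intermediate statements of Ref.~\cite{mdp} and gives two variants of the circuit.

\section{Definitions and general strategy}\label{sec:def}

A one-layer perceptron has inputs $\vec x\in[-1,1]^{N_{in}}$, weights $\vec w\in[-1,1]^{N_{in}}$ and a bias $b\in[-1,1]$.
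Its output is $f(z)$, where
\begin{equation}\label{eq:z}
  z=\frac{\vec w\cdot\vec x+b}{N_{in}+1}\in[-1,1].
\end{equation}
As in Ref.~\cite{mdp}, we use a register $q$ of $n$ qubits, with $N=2^n\ge N_{in}+3$, and a register $a$ of $d\ge1$ qubits $a_0,\dots,a_{d-1}$.
The NOT and Hadamard gates are $X$ and $H$, and
\[
  R(\theta)=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.
\]
A subscript names the target of a gate.
The gate $C_{a_k}O$ applies $O$ if $a_k$ reads $1$, and $\bar C_{a_k}O$ applies it if $a_k$ reads $0$.

For $k=0,\dots,d$, let
\[
  \ket{e_k}=\ket{2^k-1}_a\ket{0}_q
\]
be the basis state in which $a_0,\dots,a_{k-1}$ read $1$ and all other qubits read $0$.
The initial state is $\ket{e_0}$.
The symbol $\ket{\perp}$ denotes any linear combination of basis states in which $q$ does not read $0$; it may change from line to line.

The strategy is to move amplitude along the chain $e_0\to e_1\to\dots\to e_d$.
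At each site a chosen fraction stays behind, while the rest advances and is multiplied by $z$.
Site $k$ thus ends up holding the $k$-th term of the polynomial, and Hadamard gates add the terms.

\section{Computation of the polynomial}\label{sec:poly}

We first write $z$ as an amplitude.
For completeness we include the argument, which uses the padding of Ref.~\cite{mdp} and standard state preparation \cite{grover}.

\begin{lemma}\label{lem:z}
For $z$ as in Eq.~\ref{eq:z}, there is a circuit $U$ on $q$, made of at most $2(N-1)$ controlled rotations, such that $\mel{0}{U}{0}=z$.
\end{lemma}

\begin{pf}
The vectors $(\vec x,1)$ and $(\vec w,b)$ have squared length at most $N_{in}+1$.
So there are real $s,t$ for which
\[
  v_x=\frac{(\vec x,1,s,0,0,\dots,0)}{\sqrt{N_{in}+1}},\qquad
  v_w=\frac{(\vec w,b,0,t,0,\dots,0)}{\sqrt{N_{in}+1}}
\]
are unit vectors of $\mathbb R^N$, and their inner product is $z$.
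Any real unit vector $v$ can be prepared from $\ket0$ by $N-1$ controlled rotations.
For $n=1$ one rotation suffices.
For $n>1$ write $\ket v=\cos\alpha\ket0\ket{v'}+\sin\alpha\ket1\ket{v''}$ with real unit vectors $v',v''$, apply $R(\alpha)$ to the leading qubit, and prepare $v'$ or $v''$ according to its value.
If $P_x$ and $P_w$ prepare $v_x$ and $v_w$, take $U=P_w^\dagger P_x$.
\end{pf}

We now define the circuit.
For $k=0,\dots,d-1$, let $G_k$ apply $R(\theta_k)$ to $a_k$ if $q$ reads $0$ and $a_{k-1}$ reads $1$; for $k=0$ the second condition is omitted.
Put
\begin{equation}\label{eq:W}
  L_k=(C_{a_k}U_q)\,G_k,\qquad W=H_a^{\otimes d}\,L_{d-1}\cdots L_1L_0 .
\end{equation}

\begin{theorem}\label{th:main}
For every real unit vector $(u_0,\dots,u_d)$ there are angles $\theta_0,\dots,\theta_{d-1}$ such that, for every unitary $U$ on $q$,
\[
  \mel{e_0}{W}{e_0}=2^{-d/2}\sum_{k=0}^d u_kz^k,\qquad\text{where } z=\mel{0}{U}{0}.
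\]
\end{theorem}

\begin{pf}
Put $r_d=u_d$ and $r_k=(u_k^2+\dots+u_d^2)^{1/2}$ for $k<d$, so that $r_0=1$.
Since $r_k^2=u_k^2+r_{k+1}^2$, we can choose $\theta_k$ with
\[
  r_k\cos\theta_k=u_k,\qquad r_k\sin\theta_k=r_{k+1}.
\]
We claim that, for $k=0,\dots,d$,
\begin{equation}\label{eq:inv}
  L_{k-1}\cdots L_0\ket{e_0}=\sum_{j<k}u_jz^j\ket{e_j}+r_kz^k\ket{e_k}+\ket{\perp}.
\end{equation}
For $k=0$ this says that $r_0=1$.
Assume it for some $k<d$ and apply $L_k$.
The qubit $a_k$ is still untouched and reads $0$, so $L_k$ changes a term only if the conditions of $G_k$ hold there.
They fail in $\ket\perp$, where $q$ does not read $0$, and in $\ket{e_j}$ for $j<k$, where $a_{k-1}$ reads $0$.
On the one remaining term, $G_k$ sends $r_k\ket{e_k}$ to $u_k\ket{e_k}+r_{k+1}\ket{e_{k+1}}$.
The controlled $U$ then fixes $\ket{e_k}$ and sends $\ket{e_{k+1}}$ to $z\ket{e_{k+1}}+\ket\perp$.
Thus
\[
  r_kz^k\ket{e_k}\;\longmapsto\;u_kz^k\ket{e_k}+r_{k+1}z^{k+1}\ket{e_{k+1}}+\ket\perp ,
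\]
which gives Eq.~\ref{eq:inv} for $k+1$.
The theorem follows from the case $k=d$, because $\mel{e_0}{H_a^{\otimes d}}{e_j}=2^{-d/2}$ for every $j$ and $\mel{e_0}{H_a^{\otimes d}}{\perp}=0$.
\end{pf}

\section{Approximation of analytic activation functions}\label{sec:act}

Let $f$ be real analytic at $0$, with Taylor polynomial $T_d(z)=\sum_{k=0}^dc_kz^k$.
We assume that $T_d$ is not identically zero, since a NOT gate produces the amplitude zero.
Let $c_\kappa$ be its first non-zero coefficient, and put
\begin{equation}\label{eq:C}
  C_d=\operatorname{sgn}(c_\kappa)\,\bigl(c_0^2+\dots+c_d^2\bigr)^{1/2}.
\end{equation}

\begin{corollary}[main result of Ref.~\cite{mdp}]\label{co:main}
For $z$ as in Eq.~\ref{eq:z}, there is a unitary circuit $W$ on $n+d$ qubits such that
\[
  \mel{e_0}{W}{e_0}=2^{-d/2}\,T_d(z)/C_d .
\]
It consists of $d$ calls to $U$ with one control each, $d$ rotations with at most $n+1$ controls each, and $d$ Hadamard gates.
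The data $\vec x,\vec w,b$ enter only through $U$, and $f$ enters only through the $d$ angles.
\end{corollary}

\begin{pf}
Apply Theorem~\ref{th:main} with $u_k=c_k/C_d$ and with $U$ from Lemma~\ref{lem:z}.
\end{pf}

In Ref.~\cite{mdp} the constant $C_d$ is written as $c_\kappa$ divided by a product of cosines.
It is the same number as in Eq.~\ref{eq:C}, as we check in Proposition~\ref{pr:two}.

If the Taylor series of $f$ has radius of convergence greater than $1$, then $T_d$ converges to its sum uniformly on $[-1,1]$.
Moreover, the proof applies to any non-zero real polynomial in place of $T_d$.
By the Weierstrass theorem, every continuous activation function on $[-1,1]$ can therefore be approximated uniformly in this way.

\section{Estimation of the amplitude}\label{sec:amp}

The readout is the Hadamard test, as in Ref.~\cite{mdp}.
Let $A=\mel{e_0}{W}{e_0}\in[-1,1]$ and $K=2^{d/2}C_d$, so that $T_d(z)=KA$.
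With one more qubit $l$,
\[
  H_l\,(C_lW)\,H_l\ket0_l\ket{e_0}
  =\tfrac12\ket0_l\bigl(\ket{e_0}+W\ket{e_0}\bigr)+\tfrac12\ket1_l\bigl(\ket{e_0}-W\ket{e_0}\bigr).
\]
All qubits read $0$ with probability $P_0=(1+A)^2/4$, which gives the output formula of Ref.~\cite{mdp},
\[
  T_d(z)=2^{d/2}\,C_d\,\bigl(2\sqrt{P_0}-1\bigr).
\]
One may also measure $l$ alone.
The outcome $(-1)^l$ has mean $A$, so $S$ independent runs estimate $T_d(z)$ without bias and with standard deviation at most $|K|/\sqrt S$.

\section{Discussion}\label{sec:disc}

\subsection{The original two-stage circuit}

The proof of Corollary~\ref{co:main} bypasses Theorems 1 and 2 of Ref.~\cite{mdp}.
Those theorems describe specific circuits and are of independent interest, so we prove them too.
Write $\ket z=\ket0+z\ket1$, $\Pi=\ketbra{N-1}_q$ and $U_z=X^{\otimes n}U$.
The only property of $U_z$ that we use is $\mel{N-1}{U_z}{0}=z$.

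\begin{proposition}[Theorem 1 and Corollary 1.1 of Ref.~\cite{mdp}]\label{pr:one}
Let $V_m=C_{a_m}(U_zX^{\otimes n})_q\,C_q^nH_{a_m}$, where $C_q^nH_{a_m}$ applies $H$ to $a_m$ if $q$ reads $N-1$. Then
\[
  \Pi\,V_{d-1}\cdots V_0\,X_q^{\otimes n}\ket0_a\ket0_q=2^{-d/2}\ket z_a^{\otimes d}\ket{N-1}_q .
\]
In particular, $\ket{2^k-1}_a\ket{N-1}_q$ has amplitude $2^{-d/2}z^k$ for $k=0,\dots,d$.
\end{proposition}

\begin{pf}
Let $\ket\psi$ be any state of the qubits other than $a_m$.
The gate $V_m$ fixes $\ket0_{a_m}(1-\Pi)\ket\psi$ and sends $\ket0_{a_m}\Pi\ket\psi$ to $2^{-1/2}\bigl(\ket0_{a_m}\Pi\ket\psi+\ket1_{a_m}U_zX^{\otimes n}\Pi\ket\psi\bigr)$.
Since $\Pi U_zX^{\otimes n}\Pi=z\Pi$, we get
$\Pi V_m\ket0_{a_m}\ket\psi=2^{-1/2}\ket z_{a_m}\Pi\ket\psi$.
Apply this identity $d$ times.
\end{pf}

For the second stage, take angles $\vartheta_0,\dots,\vartheta_{d-1}$, put $f_0=1$, let $U_0$ be the identity, and define for $k=1,\dots,d$
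\begin{equation}\label{eq:rec}
  f_k=f_{k-1}\cos\vartheta_{k-1}-z^k\sin\vartheta_{k-1},\qquad
  U_k=C_{a_0}X_{a_k}\;\bar C_{a_k}R(\vartheta_{k-1})_{a_0}\;U_{k-1}.
\end{equation}
The rotation $R(\vartheta)$ is written $R_y(-2\vartheta)$ in Ref.~\cite{mdp}.
For $k=d$ the formula mentions a qubit $a_d$ outside the register, so we read the last step as the bare rotation $R(\vartheta_{d-1})_{a_0}$.
Appending a qubit $a_d$ that starts and ends in $\ket0$ would give the same matrix element.

\begin{proposition}[Theorem 2 and Corollary 2.1 of Ref.~\cite{mdp}]\label{pr:two}
For $k=1,\dots,d$ one has ${}_a\!\bra0U_k\ket z_a^{\otimes d}=f_k(z)$.
The angles can be chosen in $[-\pi/2,\pi/2]$ so that $T_d=C_df_d$, with $C_d$ as in Eq.~\ref{eq:C}, and $C_d=c_\kappa\prod_{j=\kappa}^{d-1}(\cos\vartheta_j)^{-1}$.
\end{proposition}

\begin{pf}
For $1\le j<d$, the qubit $a_j$ takes part only in step $j$.
Contract it there with $\ket z$ and $\bra0$, which leaves a $2\times2$ matrix acting on $a_0$.
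The controlled NOT ends with $a_j=0$ exactly when it starts with $a_j=a_0$.
If both are $0$, the rotation has acted and the weight from $\ket z$ is $1$.
If both are $1$, it has not acted and the weight is $z$.
So the matrix and its action are
\[
  \begin{pmatrix}\cos\vartheta_{j-1}&-\sin\vartheta_{j-1}\\0&z\end{pmatrix}
  \begin{pmatrix}f_{j-1}\\z^j\end{pmatrix}
  =\begin{pmatrix}f_j\\z^{j+1}\end{pmatrix}.
\]
The qubit $a_0$ starts in $(f_0,z)^T$, the bare rotation of step $d$ has a first row of the same form, and each unused qubit contributes $\braket{0}{z}=1$.
This proves the first claim.

For the second, put $\rho_j=\operatorname{sgn}(c_\kappa)(c_0^2+\dots+c_j^2)^{1/2}$.
For $j<\kappa$ take $\vartheta_j=-\pi/2$, so that $\rho_\kappa f_\kappa=c_\kappa z^\kappa$.
For $j\ge\kappa$ take $\cos\vartheta_j=\rho_j/\rho_{j+1}>0$ and $\sin\vartheta_j=-c_{j+1}/\rho_{j+1}$.
Then $\rho_{j+1}f_{j+1}=\rho_jf_j+c_{j+1}z^{j+1}$, whence $C_df_d=T_d$, and the product of the cosines telescopes to $c_\kappa/C_d$.
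\end{pf}

\subsection{Two variants of the cascade}

The factor $2^{d/2}$ in $K$ makes the readout exponentially expensive.
Eq.~\ref{eq:inv} gives two ways to avoid it.

The first is to label the chain with only $m=\lceil\log_2(d+1)\rceil$ qubits.
Redefine $\ket{e_k}=\ket k_a\ket0_q$.
Let $L_k$ rotate the plane spanned by $\ket{e_k},\ket{e_{k+1}}$ through $\theta_k$, fixing its orthogonal complement, and then apply $U$ if $a$ reads $k+1$.
Before $L_k$ the register $a$ holds only values up to $k$, so again only the term $\ket{e_k}$ changes, and Eq.~\ref{eq:inv} follows as before.
After $m$ Hadamard gates we have $K=2^{m/2}C_d$, where $2^m\le2d$.

The second is to keep $d$ qubits and use the customary weights for a linear combination of unitaries \cite{berry}.
Put $\lambda=\sum_k|c_k|$, $v_k=\sqrt{|c_k|/\lambda}$ and $u_k=\operatorname{sgn}(c_k)v_k$.
Let $B$ be the cascade for the vector $v$ with $U$ replaced by the identity, so that $B\ket{e_0}=\sum_kv_k\ket{e_k}$ by Eq.~\ref{eq:inv}.
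Replacing $H_a^{\otimes d}$ by $B^\dagger$ in Eq.~\ref{eq:W} gives the amplitude $\sum_ku_kv_kz^k=T_d(z)/\lambda$.
Thus $K=\lambda$, which is bounded independently of $d$ whenever the radius of convergence exceeds $1$.

\section{Conclusions}

The activation functions of Ref.~\cite{mdp} can be computed by $d$ repetitions of a conditional rotation and a controlled call to the inner-product circuit, followed by Hadamard gates.
The number of qubits, the number of calls and the output amplitude are those of the original construction.
Since each repetition changes a single term of the state, correctness reduces to the induction in Eq.~\ref{eq:inv}.

\end{document}
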